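# Deterministic Finite-Sum Optimization under General Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many learning problems ask for the minimum of an average of $n$ nonsmooth convex losses over a simplex, an $\ell_p$ ball or a set of matrices. Stochastic mirror descent solves them at a cost independent of $n$, while the classical guarantees for deterministic methods are $n$ times larger. We determine how much of this factor is necessary. For every norm and every convex domain, we show that $N$ deterministic cyclic passes achieve error $V_{nN}/(nN)+2U_N/N$. Here $V$ is the maximal variation of a martingale in the domain, and $U$ measures how much such a martingale grows when the signs of its increments are changed. For cyclic methods, this is tight up to an absolute constant on high powers of every domain, and the rate $1/N$ for the second term characterizes UMD spaces. On the $d$-dimensional simplex with $d$ large, the deterministic complexity under arbitrary query orders is $\Theta((n/\epsilon+1/\epsilon^2)\log d)$, and an explicit algorithm attains it. We also obtain tight bounds for $\ell_p$ balls, the spectraplex and the nuclear-norm ball. Finally, we construct strongly convex norms for which stochastic mirror descent needs $O(1/\epsilon^2)$ queries but every deterministic method needs almost $n/\epsilon^2$.

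**Key words:** finite sums, incremental methods, mirror descent, oracle complexity, UMD spaces

## 1. Introduction

Minimizing an average of $n$ convex losses is a basic task in machine learning. In this paper we study it when two features are present. First, the losses are only Lipschitz, and the natural norm need not be Euclidean. Second, the algorithm is deterministic and sees one subgradient of one loss at a time, typically by cycling through the data.

Take the probability simplex in $\mathbb R^d$, which arises when one learns a convex combination of $d$ predictors under the hinge or absolute loss. Mirror descent with randomly sampled losses reaches accuracy $\epsilon$ after $O(\epsilon^{-2}\log d)$ queries. The cyclic version, which Ben-Tal et al. (2001) developed for tomography, is guaranteed to do so after $O(n\epsilon^{-2}\log d)$ queries. This is no better than computing a full subgradient at every step, and it is the best published deterministic bound that we know. The same factor $n$ appears for $\ell_p$ balls and for matrix domains. We ask whether it is necessary, and how the answer depends on the geometry.

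There are difficulties on both sides. An algorithm that moves between queries sees different losses at different points, yet it must output one point that is good for all of them. In Euclidean space one can reconcile the losses by smoothing them with proximal oracles. We have no such oracles, and Euclidean smoothing loses a power of the dimension on the simplex. For lower bounds, the standard adversary hides new directions by making them orthogonal to past queries, and a general norm has no orthogonality.

Our contributions are the following.

1. **An Upper Bound for Every Geometry.** The error of $N$ cyclic passes is at most the error of $nN$ steps of online learning, plus a term governed by martingale transforms (Theorem 1). On the simplex we give an explicit method with nearly linear work per query (Theorem 2).

2. **A Matching Lower Bound.** For cyclic methods, both terms are necessary on high powers of every domain (Theorem 3). The second term is $O(1/N)$ throughout $\ell_2(X)$ if and only if $X$ has the unconditional martingale difference (UMD) property (Corollary 2).

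3. **Bounds for Arbitrary Query Orders.** We determine the deterministic complexity for the simplex, $\ell_p$ balls with $1\le p<\infty$, the spectraplex and the nuclear-norm ball (Theorem 4). We also show that if one assumes only a strongly convex regularizer, the exponent in the classical bound $n/\epsilon^2$ cannot be improved (Theorem 5).

### 1.1. Related Literature

**Incremental Methods:** Mirror descent and the resisting-oracle method are due to Nemirovski and Yudin (1983). Nedić and Bertsekas (2001) analyze incremental subgradient steps, and their cyclic and randomized guarantees differ by a factor $n$; see also Bertsekas (2015). With random reshuffling, the Euclidean error after $N$ passes is $O(n^{-1/4}N^{-1/2})$ (Koren et al. 2022).

The closest work is Woodworth and Srebro (2016). Building on Arjevani and Shamir (2015), they prove that deterministic methods need $\Omega(n/\epsilon)$ queries in Euclidean space, and they match this using proximal oracles. We use only subgradients and allow every norm. We borrow their device of dividing the queries into stages that each miss half of the losses.

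**Martingales and Online Learning:** Bounding regret through minimax duality is standard (Abernethy et al. 2009), and Srebro et al. (2011) relate mirror descent to martingale type. Maximal variation is studied by Mertens and Zamir (1977) and Neyman (2013). Foster et al. (2017) show that UMD governs a different question, adaptive regret, and turn Burkholder functions into algorithms. Our simplex potential is of that kind. It also resembles the area-convex regularizer of Sherman (2017), where entropy pays for an $\ell_1$ penalty. Our counterexample uses iterated $\ell_p(\ell_q)$ spaces and a tensor construction from Qiu (2012), who shows that their UMD constants grow exponentially with the depth.

## 2. Model and Assumptions

Let $X$ be a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. We minimize $F=\frac1n\sum_{i=1}^n f_i$ over a set $\mathcal X$.

**Assumption 1 (Boundedness).** $\mathcal X$ is a nonempty compact convex subset of the unit ball.

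**Assumption 2 (Lipschitz Losses).** Each $f_i:X\to\mathbb R$ is convex and $1$-Lipschitz.

A query $(i,x)$ with $x\in\mathcal X$ returns $f_i(x)$ and some subgradient of $f_i$ at $x$. An algorithm makes $T=nN$ queries and outputs $\hat x\in\mathcal X$. Its error is $F(\hat x)-\min_{\mathcal X}F$.

We write $\mathcal E(\mathcal X)$ for the infimum of the worst-case error over all deterministic algorithms. These may choose both the losses and the points adaptively. We write $\mathcal E^{\rm cyc}(\mathcal X)$ for the same infimum when the losses must be queried in the order $1,\dots,n,1,\dots,n,\dots$. Thus $\mathcal E\le\mathcal E^{\rm cyc}$.

All probability spaces below are finite.

**Definition 1 (Martingale Constants).** Taking suprema over $\mathcal X$-valued martingales $(u_t)_{t\ge0}$ and deterministic signs $\sigma_t\in\{\pm1\}$, let
$$
V_T=\sup\ \mathbb E\sum_{t=1}^T\|u_t-u_{t-1}\|,\qquad
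U_N=\sup\ \mathbb E\Big\|\sum_{t=1}^N\sigma_t(u_t-u_{t-1})\Big\|.
$$

The starting point $u_0$ may be random. Both sequences are nondecreasing and subadditive. By convexity, $U_N$ is unchanged if we allow $\sigma_t\in[-1,1]$.

If $\frac12\|\cdot\|^2$ is $c$-strongly convex with respect to $\|\cdot\|$, then $c\sum_t\mathbb E\|u_t-u_{t-1}\|^2\le\mathbb E\|u_T\|^2\le1$. Hence
$$
V_T\le\sqrt{T/c}. \tag{1}
$$
So $V_T/T$ plays the role of the usual mirror descent rate.

## 3. Upper Bounds for Periodic Schedules

In this section we allow $F=\sum_iw_if_i$, where $w_i>0$ and $\sum_iw_i\le1$.

**Definition 2 (Periodic Schedule).** A periodic schedule gives each loss $i$ a period $P_i$ dividing $T$ and a residue class modulo $P_i$. The classes are disjoint, and loss $i$ is queried at the times in its class.

The cyclic order has $P_i=n$. Let $i_t$ be the loss queried at time $t$, and put
$$
\alpha_t=w_{i_t}P_{i_t},\qquad c_{i,t}=\frac1{P_i}-\mathbf 1\{i_t=i\}.
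$$
At a time with no query, the algorithm still chooses a point $x_t$, and we set $\alpha_t=0$ and $g_t=0$.

### 3.1. Bounding the Error: Why Martingale Transforms?

**Lemma 1.** Let $x_1,\dots,x_T\in\mathcal X$ have average $\hat x$, and let $g_t\in\partial f_{i_t}(x_t)$. For every $v\in\mathcal X$,
$$
T\big(F(\hat x)-F(v)\big)\le\sum_t\alpha_t\langle g_t,x_t-v\rangle+\sum_iw_iP_i\Big\|\sum_tc_{i,t}x_t\Big\|. \tag{2}
$$

The first term is a regret. The second measures how far the points shown to loss $i$ are, on average, from $\hat x$. The classical analysis bounds it by the length of the trajectory, which forces small steps. But the partial sums of $c_{i,t}$ form a bounded sawtooth, so there is much cancellation if the trajectory is a martingale.

**Lemma 2.** Every $\mathcal X$-valued martingale satisfies $\mathbb E\|\sum_{t=1}^Tc_{i,t}u_{t-1}\|\le2U_{T/P_i}$.

Against a known distribution of subgradients, the algorithm can play the posterior mean of the best comparator, which is a martingale. Since (2) is convex in the iterates, minimax duality then yields a single deterministic strategy.

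### 3.2. Main Results

**Theorem 1.** For every periodic schedule and every $\eta>0$, some deterministic algorithm follows the schedule and has error at most
$$
\max_i(w_iP_i)\,\frac{V_T}T+\frac2T\sum_iw_iP_i\,U_{T/P_i}+\eta .
$$
In particular,
$$
\mathcal E^{\rm cyc}(\mathcal X)\le\frac{V_{nN}}{nN}+\frac{2U_N}N .
$$

The first term treats every single query as a full step of online learning. When $U_N$ is bounded, the second term costs only $O(n/\epsilon)$ queries, so the dependence on $n$ becomes additive.

For unequal weights, heavy losses should be visited more often. We round the periods to powers of two, which can always be packed when the frequencies sum to at most one (Holte et al. 1989; Simchi-Levi et al. 2021, Lemma 4).

**Corollary 1.** Suppose $\sum_iw_i=1$, and let $n_w=(\sum_i\sqrt{w_i})^2\le n$. If $T$ is a power of two, then for every $\eta>0$ some deterministic algorithm with at most $T$ queries has error at most
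$$
\frac{4V_T+8n_w\max\{1,U_T\}}T+\eta .
$$

### 3.3. An Explicit Algorithm on the Simplex

Theorem 1 bounds queries but not computation. We now give an efficient method for the simplex $\Delta_d$, $d\ge2$, with the $\ell_1$ norm, equal weights and the cyclic order.

Write $|\cdot|$ for the Euclidean norm, $c_t=(c_{i,t})_{i\le n}$ and $\theta_t=\sum_{s\le t}c_s$. For each coordinate $j$, define the affine map
$$
R_{t,j}(z)=\Big(z,\ \frac1{\sqrt n}\sum_{s\le t}c_s\,(z-x_{s,j})\Big)\in\mathbb R^{n+1}.
$$
Its slope is $a_t=(1,\theta_t/\sqrt n)$.

---

**Algorithm 1: Balanced Cyclic Mirror Descent**

1. Set $\lambda=\sqrt{T/(2\ln d)}$.
2. For $t=1,\dots,T$:
   - For each $j$, define on $z>0$
   $$
   h_{t,j}(z)=(\lambda+2n)\ln z+\sum_{s<t}g_{s,j}-n\,\frac{\langle a_t,R_{t-1,j}(z)\rangle}{|R_{t-1,j}(z)|}.
   $$
   - Choose $x_t\in\Delta_d$ so that $h_{t,j}(x_{t,j})$ is the same for all $j$.
   - Query $g_t\in\partial f_{i_t}(x_t)$.
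3. Output $\hat x=\frac1T\sum_tx_t$.

---

**Theorem 2.** Algorithm 1 is well defined, and its error is at most
$$
\sqrt{\frac{2\ln d}{nN}}+\frac{2\ln d+1}N .
$$

The first term is the standard guarantee of stochastic mirror descent after $nN$ samples, including its constant. It dominates once $N\gtrsim n\ln d$. The algorithm stores $O(nd)$ numbers. Each step takes $O(d)$ arithmetic operations and one nested bisection, as explained after the proof.

## 4. Lower Bounds

From now on the weights are equal and $n\ge2$. As usual, the adversary needs room in which to hide, and we provide it by taking copies of the domain.

**Definition 3 (Amplification).** For $x=(x^1,\dots,x^D)\in X^D$, let $\|x\|_{\rm av}=\frac1D\sum_j\|x^j\|$. A $D$-fold amplification of $\mathcal X$ consists of a norm on $X^D$ that is at least $\|\cdot\|_{\rm av}$, and a compact convex subset $\mathcal Y$ of its unit ball with $\mathcal Y\supseteq\mathcal X^D$.

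One example is $\mathcal X^D$ with $\|\cdot\|_{\rm av}$. After rescaling, the unit ball of $\ell_p^D(X)$ is another, and $\Delta_{Dd}$ is an amplification of $\Delta_d$.

On $X^D$ we use the pairing $\langle Z,x\rangle=\frac1D\sum_j\langle Z^j,x^j\rangle$. The norm dual to $\|\cdot\|_{\rm av}$ is then $\max_j\|Z^j\|_*$.

### 4.1. Constructing a Hard Instance

#### Step 1: Witnesses

**Definition 4 (Witness).** A witness of length $M$ consists of a filtration $(\mathcal G_s)_{s\in\mathbb Z}$, a random point $u\in\mathcal X$, and random functionals $y_1,\dots,y_M$ with $\|y_s\|_*\le1$ and $\mathbb E[y_s\mid\mathcal G_{s-1}]=0$. The $y_s$ need not be adapted. Put
$$
u_s=\mathbb E[u\mid\mathcal G_s],\qquad W_l=\sum_{s=1}^M\mathbb E\langle y_s,u_{s+l}\rangle .
$$
The *value* of the witness is $W_0$.

The witness is *universal* if $W_l=0$ for all $l\ge1$, and $\|\sum_{s\in I}\phi_sy_s\|_*\le1$ pointwise for every interval $I$ and every $\phi\in[-1,1]^M$. It is *cyclic* if the same holds with $\phi$ restricted to sequences of period two.

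Thus $y_s$ is invisible before time $s$ and is correlated with the posterior mean at time $s$. In a cyclic or universal witness, the total correlation vanishes again one step later.

**Lemma 3.**

(a) A martingale in $\mathcal X$ with $\mathbb E\sum_{t\le T}\|u_t-u_{t-1}\|=V$ yields a witness of length $T$ and value $V/2$.

(b) A martingale in $\mathcal X$ with $\mathbb E\|\sum_{t\le N}\sigma_t(u_t-u_{t-1})\|=U$ for some signs $\sigma_t$ yields a cyclic witness of length $N+1$ and value $U/4$.

(c) The simplex $\Delta_{2^b}$ has a universal witness of length $b+1$ and value $b/4$. For $T\ge b$, it also has a witness of length $T$ and value at least $\sqrt{bT}/12$.

#### Step 2: Hiding

Consider a game with stages $k=0,\dots,K$. In stage $k$, the adversary displays functionals $Z_{1,k},\dots,Z_{K,k}$ on $X^D$. A deterministic player, who has seen all displays so far, then names some points with $\|x\|_{\rm av}\le1$. At most $Q$ points are named in total.

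**Lemma 4.** Fix a witness of length $M$, a number $\eta\in(0,1]$, and $D\ge100Q^2K^6/\eta^4$. Against every player there are displays and a point $\bar u\in\mathcal X^D$ with the following properties.

(a) $Z_{r,k}=0$ for $r>k$, and every $Z_{r,k}$ has dual norm at most $1$. For a universal witness, so does $\sum_r\phi_rZ_{r,k}$ for every $\phi\in[-1,1]^K$. For a cyclic witness, this holds for every such $\phi$ of period two.

(b) If $x$ is named in stage $k$, then $|\langle Z_{r,l}-Z_{r,k},x\rangle|\le\eta$ for all $r$ and all $l\ge k$.

(c) $|\langle Z_{r,k},\bar u\rangle-W_{k-r}/(K+M)|\le\eta$ for all $r\le k$.

The proof runs an independent copy of the witness in each block, with a random time offset. Independence takes the place of orthogonality, and the offsets spread the value evenly over the stages.

#### Step 3: Assigning Pieces to Losses

Each loss will be a maximum of affine pieces. The new information of a stage is assigned to losses that were not queried in it, and the slopes are arranged to cancel in the sum. This gives the following bounds.

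**Proposition 1.** Let $\mathcal X$ have a witness of length $M$ and value $W\ge0$. Let $\rho\in(0,1]$, and let $\mathcal Y$ be a $D$-fold amplification with $D\ge(4T)^{16}/\rho^4$.

(i) $\mathcal E(\mathcal Y)\ge\dfrac W{M+T+1}-\rho$.

(ii) If the witness is cyclic, then $\mathcal E^{\rm cyc}(\mathcal Y)\ge\dfrac W{3(M+3N+1)}-\rho$.

(iii) If the witness is universal, the bound in (ii) holds for $\mathcal E(\mathcal Y)$.

### 4.2. Main Results

**Theorem 3.** Fix $\mathcal X$, $n\ge2$ and $N\ge1$. For all sufficiently large $D$, the domain $\mathcal X^D$ with the norm $\|\cdot\|_{\rm av}$ satisfies
$$
\frac1{80}\Big(\frac{V_{nN}(\mathcal X)}{nN}+\frac{U_N(\mathcal X)}N\Big)\le\mathcal E^{\rm cyc}(\mathcal X^D)\le\frac{V_{nN}(\mathcal X)}{nN}+\frac{2U_N(\mathcal X)}N .
$$
The lower bound holds for every $D$-fold amplification.

Recall that a Banach space is *UMD* if, for some $\beta$, all its martingales and all signs satisfy
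$$
\mathbb E\Big\|\sum_{t\le N}\sigma_t(u_t-u_{t-1})\Big\|^2\le\beta^2\,\mathbb E\|u_N\|^2 .
$$

**Corollary 2.** A Banach space $X$ is UMD if and only if there is a constant $C$ such that
$$
\mathcal E^{\rm cyc}(\mathcal B)\le\frac{V_{nN}(\mathcal B)}{nN}+\frac CN
$$
for all $n$ and $N$, and for the unit ball $\mathcal B$ of every finite-dimensional subspace of $\ell_2(X)$.

## 5. Bounds for Arbitrary Query Orders

Theorem 3 leaves open whether an adaptive order could do better. For the standard domains it cannot. Below, the matrix domains consist of $d\times d$ matrices with the nuclear norm, and the spectraplex is the set of positive semidefinite matrices of trace one.

**Theorem 4.** For $n\ge2$, both $\mathcal E$ and $\mathcal E^{\rm cyc}$ have the following orders, where $C$ is an absolute constant.

| Domain | Dimension | Error |
|---|---|---|
| Simplex, $\ell_1$ ball, spectraplex, nuclear-norm ball | $d\ge(nN)^C$ | $\min\Big\{1,\sqrt{\frac{\ln d}{nN}}+\frac{\ln d}N\Big\}$ |
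| $\ell_p$ ball, $1<p\le2$, with $q=\frac p{p-1}$ | sufficiently large | $\min\Big\{1,\sqrt{\frac q{nN}}+\frac qN\Big\}$ |
| $\ell_p$ ball, $2<p<\infty$ | sufficiently large | $(nN)^{-1/p}+\frac1N$ |

The implied constants are absolute in the first two rows and depend only on $p$ in the third.

For the first row, the deterministic query complexity is therefore
$$
\Theta\Big(\Big(\frac n\epsilon+\frac1{\epsilon^2}\Big)\log d\Big)
$$
whenever $\epsilon$ is below an absolute constant and $d$ exceeds a fixed power of $n/\epsilon$. For fixed $p\in(1,\infty)$, it is $\Theta(n/\epsilon+\epsilon^{-\max\{2,p\}})$.

One might expect such an improvement whenever mirror descent applies. This is false.

**Theorem 5.** For every $\delta\in(0,1/2)$ there is $c>0$ with the following property. For all $n\ge2$ and $N\ge1$, there is a finite-dimensional normed space in which $\frac12\|\cdot\|^2$ is $c$-strongly convex, and whose unit ball satisfies
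$$
\mathcal E\ge c\,N^{-1/2-\delta}.
$$

On these spaces, stochastic mirror descent has expected error $O_\delta(1/\sqrt{nN})$. Deterministic methods need $\Omega_\delta(n\,\epsilon^{-2/(1+2\delta)})$ queries, nearly as many as mirror descent with full subgradients.

## 6. Conclusion

The cost of cycling through a nonsmooth finite sum is governed by martingale transforms. In UMD geometries it is an additive $O(n/\epsilon)$. On the simplex it is $\Theta(n\epsilon^{-1}\log d)$. For some strongly convex norms it is almost the full classical factor $n$.

Several questions remain. Our characterization for general domains concerns the cyclic order, and we do not know whether adaptive orders can do better outside the cases of Section 5. For matrix domains, our upper bound counts queries only, and an efficient analogue of Algorithm 1 would be useful. We also have not optimized the dimension required by the lower bounds.

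---

# Proofs of Statements

## EC.1. Proofs for Section 3

**Proof of Lemma 1.** Let $\bar x_i=\frac{P_i}T\sum_{t:i_t=i}x_t$ be the average of the points shown to loss $i$. By convexity,
$$
f_i(\bar x_i)-f_i(v)\le\frac{P_i}T\sum_{t:i_t=i}\langle g_t,x_t-v\rangle .
$$
Also $f_i(\hat x)\le f_i(\bar x_i)+\|\hat x-\bar x_i\|$, and $\hat x-\bar x_i=\frac{P_i}T\sum_tc_{i,t}x_t$. Multiply by $Tw_i$ and sum over $i$. ∎

**Proof of Lemma 2.** Let loss $i$ be queried at the times $t\equiv o\pmod{P_i}$, and let $\varphi_t$ be the fractional part of $(t-o)/P_i$. Then $c_{i,t}=\varphi_t-\varphi_{t-1}$ and $\varphi_T=\varphi_0$. Summation by parts gives
$$
\sum_tc_{i,t}u_{t-1}=-\sum_t(\varphi_t-\varphi_0)(u_t-u_{t-1})=-\int_0^1\sum_t\chi_t(a)(u_t-u_{t-1})\,da,
$$
where $\chi_t(a)=\mathbf 1\{\varphi_t>a\}-\mathbf 1\{\varphi_0>a\}\in\{0,\pm1\}$.

For fixed $a$, this sequence starts at $0$ and changes value at most twice per period. After its initial run of zeros, it therefore has at most $2T/P_i$ constant runs. Sampling the martingale at the endpoints of these runs shows that the integrand has expected norm at most $U_{2T/P_i}\le2U_{T/P_i}$. ∎

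**Proof of Theorem 1.** Let $\Gamma$ be a finite $(\eta/2)$-net of the dual unit ball. The algorithm rounds every subgradient to $\Gamma$. Since $\sum_t\alpha_t\le T$ and $\|x_t-v\|\le2$, this changes the right side of (2) by at most $\eta T$.

A strategy $\mathbf x$ is a tuple of maps $x_t:\Gamma^{t-1}\to\mathcal X$. The strategies form a compact convex set in a finite-dimensional space. For $g\in\Gamma^T$, fix a minimizer $u(g)$ of $\langle\sum_t\alpha_tg_t,\cdot\rangle$ over $\mathcal X$. Let $\Pi(\mathbf x,g)$ be the right side of (2) at $v=u(g)$, which is its maximum over $v$.

The function $\Pi$ is convex and continuous in $\mathbf x$. By the minimax theorem,
$$
\min_{\mathbf x}\max_g\Pi(\mathbf x,g)=\max_\mu\min_{\mathbf x}\mathbb E_{g\sim\mu}\Pi(\mathbf x,g),
$$
where $\mu$ ranges over the distributions on $\Gamma^T$.

Given $\mu$, let $u_t=\mathbb E[u(g)\mid g_1,\dots,g_t]$ and play $x_t=u_{t-1}$. On histories of probability zero, play arbitrarily. Then
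$$
\mathbb E\langle g_t,x_t-u(g)\rangle=\mathbb E\langle g_t,u_{t-1}-u_t\rangle\le\mathbb E\|u_t-u_{t-1}\|.
$$
So the first term of $\Pi$ has expectation at most $\max_i(w_iP_i)V_T$. Lemma 2 bounds the second term, and Lemma 1 finishes the proof. ∎

**Proof of Corollary 1.** Let $\pi_i=\frac12(w_i+\sqrt{w_i/n_w})$, so that $\sum_i\pi_i=1$. Let $P_i$ be the least power of two with $P_i\ge1/\pi_i$. Then
$$
\sum_i1/P_i\le1,\qquad w_iP_i\le4,\qquad\sum_iw_iP_i\le4n_w .
$$
Assign residue classes in order of increasing period. When loss $i$ is reached, all earlier periods divide $P_i$. They occupy $P_i\sum_{j<i}1/P_j<P_i$ residues modulo $P_i$, so a free residue exists.

Ignore the losses with $P_i>T$. Each adds at most $2w_i\le2w_iP_i/T$ to the error. Apply Theorem 1 to the others. ∎

**Proof of Theorem 2.** Every entry of $\theta_t$ lies in $[-1,1]$, so $|a_t|^2\le2$. Also $|R_{t,j}(z)|\ge z$. Hence the unit vector $R_{t,j}/|R_{t,j}|$ has derivative of norm at most $\sqrt2/z$. It follows that
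$$
\lambda\le z\,h_{t,j}'(z)\le\lambda+4n,\qquad \frac{d^2}{dz^2}|R_{t,j}(z)|\le\frac2z. \tag{3}
$$
Each $h_{t,j}$ is thus an increasing bijection from $(0,\infty)$ to $\mathbb R$. Exactly one $\nu$ satisfies $\sum_jh_{t,j}^{-1}(\nu)=1$, so $x_t$ is well defined.

Let $H(v)=\sum_jv_j\ln v_j\in[-\ln d,0]$, and define on $\Delta_d$
$$
\Phi_t(v)=(\lambda+2n)H(v)+\sum_{s\le t}\langle g_s,v-x_s\rangle-n\sum_j|R_{t,j}(v_j)|,
$$
$$
\Psi_t(v)=\Phi_t(v)-\langle g_t,v-x_t\rangle .
$$
By (3), $\Psi_t-\lambda H$ is convex. By Pinsker's inequality, $\Psi_t$ is $\lambda$-strongly convex in the $\ell_1$ norm.

The identity $R_{t,j}(x_{t,j})=R_{t-1,j}(x_{t,j})$ has two consequences. First, $\Psi_t(x_t)=\Phi_{t-1}(x_t)$. Second,
$$
\partial_j\Psi_t(x_t)=h_{t,j}(x_{t,j})+\lambda+2n,
$$
which does not depend on $j$. Thus $x_t$ minimizes $\Psi_t$ over $\Delta_d$, and for every $v$,
$$
\Phi_t(v)\ge\Phi_{t-1}(x_t)+\frac\lambda2\|v-x_t\|_1^2-\|v-x_t\|_1\ge\min\Phi_{t-1}-\frac1{2\lambda}.
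$$
We start from $\min\Phi_0=-(\lambda+2n)\ln d-n$.

At the end $\theta_T=0$, so the Cauchy–Schwarz inequality gives $n|R_{T,j}(v_j)|\ge\sum_i|\sum_tc_{i,t}x_{t,j}|$. Using $H\le0$, we obtain
$$
\sum_t\langle g_t,x_t-v\rangle+\sum_i\Big\|\sum_tc_{i,t}x_t\Big\|_1\le-\Phi_T(v)\le(\lambda+2n)\ln d+n+\frac T{2\lambda}.
$$
Lemma 1 and the choice of $\lambda$ give the result. ∎

*Implementation.* The function $h_{t,j}$ is determined by $\sum_{s<t}g_{s,j}$ and the inner products among $\theta_t$, $\theta_{t-1}$ and $\sum_{s<t}c_sx_{s,j}$. These vectors have coordinate sum zero, so the inner product of $c_t$ with any of them is minus its $i_t$-th entry. That entry is available from running sums of the iterates, one per loss and one overall. All coefficients can therefore be updated in $O(d)$ operations.

If the values $h_{t,j}(x_{t,j})$ agree only to within $\eta$, the proof holds with $(1+\eta)^2/(2\lambda)$ in place of $1/(2\lambda)$. By (3), bisection on $\nu$ and on each $\ln z$ reaches this accuracy in $O(d\log^2(Td/\eta))$ operations.

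## EC.2. Proofs for Section 4

**Proof of Lemma 3.** We extend each filtration to $\mathbb Z$ by keeping it constant outside its range. In (a) and (b), $u$ is the last term of the martingale.

*Part (a).* Choose a $\mathcal G_s$-measurable $h_s$ in the dual unit ball with $\langle h_s,u_s-u_{s-1}\rangle=\|u_s-u_{s-1}\|$. Put $y_s=\frac12(h_s-\mathbb E[h_s\mid\mathcal G_{s-1}])$. Then $\mathbb E\langle y_s,u_s\rangle=\frac12\mathbb E\|u_s-u_{s-1}\|$.

*A differencing device.* Let $\xi_1,\dots,\xi_J$ be adapted martingale differences in the dual space, and put $\xi_0=\xi_{J+1}=0$. Define
$$
y_s=\tfrac14(\xi_s-\xi_{s+1}),\qquad s=0,\dots,J.
$$
Then $\mathbb E[y_s\mid\mathcal G_{s-1}]=0$. Moreover, $\mathbb E\langle\xi_s,u_k\rangle$ equals $\mathbb E\langle\xi_s,u\rangle$ for $k\ge s$ and vanishes for $k<s$. Hence
$$
W_0=\tfrac14\sum_s\mathbb E\langle\xi_s,u\rangle,
$$
and $W_l$ telescopes to $0$ for $l\ge1$. After shifting all indices by one, the length is $J+1$. In each application it remains to check the norm condition.

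*Part (b).* By merging consecutive steps of equal sign and padding with zero steps, we may assume $\sigma_s=(-1)^s$. Let $h$ be a norming functional of $\sum_s(-1)^s(u_s-u_{s-1})$, and let $h_s=\mathbb E[h\mid\mathcal G_s]$. Take $\xi_s=(-1)^s(h_s-h_{s-1})$.

Then $\sum_s\mathbb E\langle\xi_s,u\rangle=U$ and $y_s=\frac14(-1)^s(h_{s+1}-h_{s-1})$. The sum of $y_s$ over the indices of one parity in an interval telescopes, so it has norm at most $1/2$. The witness is therefore cyclic.

*Part (c).* Index the coordinates by $z\in\{0,1\}^b$. Let $\omega\in\{0,1\}^b$ be uniform, let $\mathcal G_s$ reveal its first $s$ bits, and let $u$ be the vertex $e_\omega$. Set $\xi_s(z)=1$ if $z$ and $\omega$ agree on the first $s$ bits, $\xi_s(z)=-1$ if they first differ at bit $s$, and $\xi_s(z)=0$ otherwise.

These are martingale differences with $\langle\xi_s,u\rangle=1$. For every $z$ we have $\sum_{s=0}^b|\xi_s(z)-\xi_{s+1}(z)|\le4$. So the witness is universal and has value $b/4$.

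For the last claim we use a product martingale, as in Neyman (2013). Let $J=\lfloor T/b\rfloor\ge T/(2b)$ and $a=\lceil\sqrt{2J}\rceil\le2\sqrt J$. Run a simple random walk from $0$ with steps $\pm1/a$ for $J$ steps, stopped at $\pm1$. Its second moment is at most $J/a^2\le1/2$, so it stops with probability at most $1/2$. Its expected variation is therefore at least $J/(2a)\ge\sqrt J/4$.

Run $b$ such walks one after another, and let $u_t$ be the product distribution on $\{\pm1\}^b$ whose means are their current positions. This is a martingale in $\Delta_{2^b}$, and each $\ell_1$ increment equals the absolute increment of the active walk. Its expected variation is at least $b\sqrt J/4\ge\sqrt{bT}/6$. Now apply (a). ∎

**Proof of Lemma 4.**

*Random offset.* Put $y_s=0$ for $s\notin\{1,\dots,M\}$. Let $\tau$ be independent of the witness and uniform on $\{-M,\dots,K-1\}$. Let $\mathcal F_k$ reveal $\tau$ and the information in $\mathcal G_{k-\tau}$. Define
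$$
z_r=y_{r-\tau},\qquad z_{r,k}=\mathbb E[z_r\mid\mathcal F_k].
$$
Then $z_{r,k}=0$ for $r>k$. For $1\le r\le k\le K$, the index $r-\tau$ takes each value in $\{1,\dots,M\}$ with probability $1/(K+M)$. Therefore
$$
\mathbb E\langle z_{r,k},u\rangle=\mathbb E\langle y_{r-\tau},u_{k-\tau}\rangle=\frac{W_{k-r}}{K+M}. \tag{4}
$$

*The displays.* Draw independent outcomes $\omega_1,\dots,\omega_D$ of this enlarged space, and set $\bar u^j=u(\omega_j)$. In stage $k$, display $Z^j_{r,k}=z_{r,k}(\omega_j)$ in every block $j$ that is not frozen. A frozen block repeats its previous display.

At the end of a stage, permanently freeze every block $j$ for which some named point has $\|x^j\|>\sqrt D$. At most $Q\sqrt D$ blocks are ever frozen.

In each block, the display of stage $k$ is $(z_{r,k'}(\omega_j))_r$ for some $k'\le k$. Conditional expectation preserves pointwise norm bounds, so (a) always holds.

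*Property (b).* Let $\mathcal H_k$ be the product of the $D$ copies of $\mathcal F_k$. Everything that happens through stage $k$ is $\mathcal H_k$-measurable. Fix $r$, $l$ and $a\le Q$. Let $x$ be the $a$-th named point and $k$ its random stage. If there is no such point, put $x=0$ and $k=K$. When $k\le l$, the quantity in (b) is the absolute value of
$$
\sum_{s\le l}\mathbf 1\{k<s\}\,\langle Z_{r,s}-Z_{r,s-1},x\rangle .
$$
Given $\mathcal H_{s-1}$, on the event $k<s$, the $s$-th term is a sum of independent centered variables. There is one for each unfrozen block, and it is bounded by $2\|x^j\|/D$. The unfrozen blocks satisfy
$$
\sum_j\|x^j\|^2\le\sqrt D\sum_j\|x^j\|\le D^{3/2}.
$$
The terms are thus martingale differences of variance at most $4/\sqrt D$. By Chebyshev's inequality and a union bound over $r,l,a$, property (b) fails with probability at most $4QK^3/(\eta^2\sqrt D)\le0.4$.

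*Property (c).* Without freezing, $\langle Z_{r,k},\bar u\rangle$ would be an average of $D$ independent variables in $[-1,1]$ with mean (4). The probability that one of these averages deviates by more than $\eta/2$ is at most $4K^2/(\eta^2D)\le0.4$. Freezing changes each average by at most $2Q/\sqrt D\le\eta/2$.

All three properties therefore hold together with positive probability. ∎

**Proof of Proposition 1.** In each part, the player of Lemma 4 simulates the algorithm and names its query points and its output. We extend the algorithm arbitrarily to inconsistent transcripts, so that the player is always defined.

We take $Q=T+1$ and $\eta=\rho/(4K^2)$. Both $Q$ and $K$ will be at most $2T$, so $D\ge(4T)^{16}/\rho^4$ suffices for Lemma 4. Put $\gamma=W/(K+M)$.

Every loss below is a maximum of affine pieces. The oracle returns its value and the slope of the first maximizing piece. Lemma 4(a) makes these losses $1$-Lipschitz for $\|\cdot\|_{\rm av}$, and hence for the norm of the amplification.

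*Part (i).* Let $K=T+1$, and let every loss equal
$$
f(x)=\max_{1\le k\le K}\{-\langle Z_{k,k},x\rangle-3k\eta\}.
$$
The $t$-th query is named in stage $t-1$. It is answered in stage $t$ using the first $t$ pieces. The output is named in stage $T$.

If $x$ is named in stage $t-1$ and $k\ge t$, then $Z_{k,t-1}=0$, so (b) gives $|\langle Z_{k,k},x\rangle|\le\eta$. Piece $t$ therefore strictly exceeds all later pieces at $x$, and the answers are correct. The same bound gives $f(\hat x)\ge-(3K+1)\eta$. By (c), $f(\bar u)\le-\gamma$. The error is at least $\gamma-\rho$.

*Parts (ii) and (iii): the stages.* Let $K=3N+1$ and $m=\lfloor n/2\rfloor\ge n/3$. We place the queries in stages $1,\dots,K-1$ and name the output in stage $K-1$. For each $k\in\{1,\dots,K\}$, we choose a set $C_k$ of $m$ losses that are not queried in stage $k$, with $C_{K-1}\cap C_K=\emptyset$.

- In (ii), stage $2a-1$ contains the first $m$ queries of pass $a$, and stage $2a$ contains the rest. Take $C_k=\{m+1,\dots,2m\}$ for odd $k$ and $C_k=\{1,\dots,m\}$ for even $k$.
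- In (iii), each stage contains the next $m$ queries, or all that remain. This places every query, since $3Nm\ge T$. Choose $C_k$ by a fixed rule at the end of stage $k$.

*The losses.* Define
$$
\phi_{i,r}=\mathbf 1\{i\in C_r\}-\frac mn,\qquad Y_{i,k}=\sum_{r=1}^K\phi_{i,r}Z_{r,k},
$$
$$
f_i(x)=\max_{k:\ i\notin C_k}\{\langle Y_{i,k},x\rangle-2kK\eta\}.
$$
In (ii), each sequence $\phi_{i,\cdot}$ has period two, so Lemma 4(a) applies in both parts. Note that $\sum_iY_{i,k}=0$, and that $Y_{i,k}$ involves only the terms $r\le k$.

*Consistency.* Suppose loss $i$ is queried at $x$ in stage $k$. The player then knows that $i\notin C_k$, so it knows all pieces of $f_i$ with index at most $k$, including piece $k$. It answers using these pieces. For $l>k$, property (b) gives
$$
|\langle Y_{i,l}-Y_{i,k},x\rangle|\le K\eta .
$$
So every later piece is strictly below piece $k$ at $x$, and the answer is correct.

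*The gap.* Each $f_i$ contains piece $K-1$ or piece $K$. By (b),
$$
f_i(\hat x)\ge\langle Y_{i,K-1},\hat x\rangle-K\eta-2K^2\eta .
$$
The slopes sum to zero, so $F(\hat x)\ge-3K^2\eta$.

Since $W_l=0$ for $l\ge1$, property (c) shows that whenever $i\notin C_k$,
$$
\langle Y_{i,k},\bar u\rangle\le\phi_{i,k}\gamma+K\eta\le-\gamma/3+K\eta .
$$
Hence $F(\bar u)\le-\gamma/3+K\eta$, and the error is at least $\gamma/3-\rho$. ∎

**Proof of Theorem 3.** Each block of a martingale in $\mathcal X^D$ is a martingale in $\mathcal X$. Therefore $V_T(\mathcal X^D)\le V_T(\mathcal X)$ and $U_N(\mathcal X^D)\le U_N(\mathcal X)$, and Theorem 1 gives the upper bound.

For the lower bound, apply Lemma 3(a,b) to nearly extremal martingales, and then Proposition 1(i,ii). Up to a loss that vanishes as $D\to\infty$, the error is at least
$$
\max\Big\{\frac{V_T}{2(2T+1)},\frac{U_N}{12(4N+2)}\Big\}\ge\max\Big\{\frac{V_T}{6T},\frac{U_N}{72N}\Big\}\ge\frac1{78}\Big(\frac{V_T}T+\frac{U_N}N\Big).\qquad∎
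$$

**Proof of Corollary 2.** If $X$ is UMD with constant $\beta$, then so is $\ell_2(X)$, by summing over coordinates. Thus $U_N(\mathcal B)\le\beta$, and Theorem 1 applies.

For the converse, we use Maurey's theorem that the UMD inequality need only be checked for dyadic martingales (Hytönen et al. 2016, Section 4.2). Let $(v_t)_{t\le N}$ be such a martingale on $\{\pm1\}^N$ with $\mathbb E\|v_N\|^2=1$. Fix signs, and let $A$ be the $L_2$ norm of $\sum_t\sigma_t(v_t-v_{t-1})$.

Let $X'$ be the span of the values of the martingale, and let $Y=L_2(\{\pm1\}^N;X')$. With coordinatewise products, define
$$
u_t(\omega)=\big(v_t(\omega\xi)\big)_{\xi\in\{\pm1\}^N}\in Y .
$$
This is a martingale in the unit ball of $Y$, and its signed sum has norm $A$ for every $\omega$. So that ball has $U_N\ge A$.

Let $\mathcal B$ be the unit ball of $\ell_2^D(Y)$, which embeds isometrically in $\ell_2(X)$. By John's theorem and (1), $V_T(\mathcal B)\le\sqrt{T\dim Y}$ for every $D$. Theorem 3 and the hypothesis now give
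$$
\frac A{80N}\le\sqrt{\frac{\dim Y}{nN}}+\frac CN
$$
for every $n\ge2$. Letting $n\to\infty$ yields $A\le80C$. ∎

## EC.3. Proofs for Section 5

**Proof of Theorem 4.**

*Upper bounds.* The error is always at most $2$. We apply Theorem 1 with the following facts, where $p^*=\max\{p,p/(p-1)\}$.

- Multiplying the increments of a real martingale by constants in $[-1,1]$ increases its $L_p$ norm by a factor of at most $p^*-1$ (Burkholder 1984). Summing over coordinates gives $U_N\le p^*-1$ for the $\ell_p$ ball.
- For martingales in the Schatten class $S_p$, the corresponding factor is $O(p^*)$ (Randrianantoanina 2002). So $U_N=O(p^*)$ for its unit ball.
- For $1<p\le2$, the function $\frac12\|\cdot\|^2$ is $(p-1)$-strongly convex on $\ell_p$ and on $S_p$ (Ball et al. 1994). By (1), $V_T\le\sqrt{qT}$.
- For $p\ge2$, real martingales satisfy $\sum_t\mathbb E|u_t-u_{t-1}|^p\le2^p\,\mathbb E|u_T|^p$, by interpolation between $p=2$ and $p=\infty$. Hölder's inequality then gives $V_T\le2T^{1-1/p}$ for the $\ell_p$ ball.

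These prove the last two rows. For the first row, take $q=\max\{2,\ln d\}$. Then $\|\cdot\|_p\le\|\cdot\|_1\le e\|\cdot\|_p$ for both vector and Schatten norms. Hence $V_T=O(\sqrt{T\ln d})$ and $U_N=O(\ln d)$.

*Lower bounds.* Suppose a linear map $A$ of norm at most one sends $\mathcal X'$ onto $\mathcal X$. Then $\mathcal E(\mathcal X')\ge\mathcal E(\mathcal X)$, because an algorithm for $\mathcal X'$ can be run on the losses $f_i\circ A$. Merging or deleting coordinates shows that the error is nondecreasing in $d$. Taking diagonals reduces the matrix domains to the simplex and the $\ell_1$ ball.

Apply Lemma 3(c) and Proposition 1(i,iii) with $\rho=1/(200T)$. Every $D$-fold amplification of $\Delta_{2^b}$ with $D\ge(4T)^{16}(200T)^4$ satisfies
$$
\mathcal E\ge\frac b{144N}\quad(1\le b\le N),\qquad \mathcal E\ge\frac1{72}\sqrt{\frac bT}\quad(1\le b\le T). \tag{5}
$$

For the first row, take $D=\lfloor\sqrt d\rfloor$, which is large enough when $d\ge T^C$. In each inequality of (5), take the largest allowed $b\le\frac12\log_2d$. Then $D2^b\le d$. The simplex and the $\ell_1$ ball of dimension $D2^b$ are both amplifications of $\Delta_{2^b}$, which proves the row.

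For the second row, take the largest allowed $b\le q$. On $\mathbb R^{2^b}$ we have $\|y\|_q\le2\|y\|_\infty$, and $\Delta_{2^b}$ lies in the $\ell_p$ ball. Halving the functionals in Lemma 3(c) therefore gives witnesses for that ball. Proposition 1, with $\rho$ halved, yields half the bounds in (5).

For the third row, the same argument with $b=1$ gives $\Omega(1/N)$. With independent signs $\varepsilon_s$, the martingale $u_t=T^{-1/p}\sum_{s\le t}\varepsilon_se_s$ has variation $T^{1-1/p}$. Lemma 3(a) and Proposition 1(i) give $\Omega(T^{-1/p})$. ∎

**Proof of Theorem 5.** Fix an integer $b\ge4^{1/\delta}$, and let $p=b/(b-1)$. Define
$$
X_0=\mathbb R,\qquad X_L=\ell_p^{2^b}\big(\ell_2^b(X_{L-1})\big).
$$
The dual spaces have the same form, with $\ell_b$ in place of $\ell_p$.

**Claim 1.** On $\ell_2^D(X_L)$, the function $\frac12\|\cdot\|^2$ is $(p-1)$-strongly convex.

For a uniform sign $\varepsilon$, consider the inequality
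$$
\big(\|x\|^2+(p-1)\|y\|^2\big)^{1/2}\le\big(\mathbb E\|x+\varepsilon y\|^p\big)^{1/p}. \tag{6}
$$
On $\mathbb R$, this is the two-point inequality of Bonami (1970). It passes from a space $Y$ to $\ell_r(Y)$ for $p\le r\le2$, because
$$
\big(\|x\|^2+(p-1)\|y\|^2\big)^{1/2}\le\Big(\sum_j\big(\|x_j\|^2+(p-1)\|y_j\|^2\big)^{r/2}\Big)^{1/r}
$$
$$
\le\Big(\sum_j\big(\mathbb E\|x_j+\varepsilon y_j\|^p\big)^{r/p}\Big)^{1/r}\le\big(\mathbb E\|x+\varepsilon y\|^p\big)^{1/p}.
$$
The first and last steps are Minkowski's inequality. So (6) holds on $\ell_2^D(X_L)$. Its right side is at most $(\mathbb E\|x+\varepsilon y\|^2)^{1/2}$, which gives the midpoint form of strong convexity. The claim follows by continuity.

**Claim 2.** For $L\ge1$, the unit ball of $X_L$ has a universal witness of length $b^L$ and value $(\sqrt b/4)^L$.

*Construction.* A coordinate of $X_L$ is a tuple $(z_1,k_1,\dots,z_L,k_L)$ with $z_l\in\{0,1\}^b$ and $k_l\in\{0,\dots,b-1\}$. We abbreviate it as $(z,k)$. View $k$ as a leaf of the complete $b$-ary tree of depth $L$, and identify the leaves with the times $1,\dots,b^L$ in lexicographic order.

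Give each internal node an independent uniform string in $\{0,1\}^b$, and each leaf an independent sign $\varepsilon_k$. Let $\omega^{k,l}$ be the string at the ancestor $(k_1,\dots,k_{l-1})$ of $k$. Write $\operatorname{lcp}$ for the length of the longest common prefix. Define
$$
u(z,k)=b^{-L/2}\,\varepsilon_k\prod_{l=1}^L\mathbf 1\{z_l=\omega^{k,l}\},
$$
$$
y_k(z,k')=2^{-L}\,\varepsilon_k\,\mathbf 1\{k'=k\}\prod_{l=1}^L\mathbf 1\{\operatorname{lcp}(z_l,\omega^{k,l})=k_l\}.
$$
The field $\mathcal G_k$ reveals three things:

- the signs of the leaves up to and including $k$;
- the first $k_l$ bits of $\omega^{k,l}$, for each $l$;
- the whole string of every node all of whose leaves strictly precede $k$.

These fields increase with $k$. Nothing is revealed before the first leaf, and everything is revealed after the last. The independent sign $\varepsilon_k$ gives $\mathbb E[y_k\mid\mathcal G_{k-1}]=0$.

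*Norms.* We evaluate the nested norms from the inside out. At each level of $u$, one value of $z_l$ and all $b$ values of $k_l$ contribute. This gives a factor $\sqrt b$ per level, so $\|u\|=1$.

Now let $|\phi_k|\le1$. At each level of $\sum_k\phi_ky_k$, at most one $k_l$ contributes for each $z_l$. The $\ell_b$ norm over the $2^b$ values of $z_l$ gives a factor of at most $2$. Hence $\|\sum_k\phi_ky_k\|_*\le1$.

*Correlations.* The posterior mean at time $k$ satisfies
$$
u_k(z,k)=b^{-L/2}\,\varepsilon_k\prod_l2^{-(b-k_l)}\,\mathbf 1\{\operatorname{lcp}(z_l,\omega^{k,l})\ge k_l\}.
$$
Exactly $2^{b-k_l-1}$ strings $z_l$ have $\operatorname{lcp}(z_l,\omega^{k,l})=k_l$. So $\langle y_k,u_k\rangle=4^{-L}b^{-L/2}$. Summing over the $b^L$ leaves gives $W_0=(\sqrt b/4)^L$.

At any time $s>k$, at least $k_L+1$ bits of $\omega^{k,L}$ have been revealed. On the support of $y_k$, these bits show that $z_L\ne\omega^{k,L}$, so $u_s(z,k)=0$ there. Thus $\langle y_k,u_s\rangle=0$, and $W_l=0$ for all $l\ge1$. This proves Claim 2.

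To finish, let $L\ge1$ be least with $b^L\ge N$. The witness has length at most $bN$. Since $4\le b^\delta$, its value is at least $b^{L(1/2-\delta)}\ge N^{1/2-\delta}$. For large $D$, Proposition 1(iii) shows that the unit ball of $\ell_2^D(X_L)$ satisfies
$$
\mathcal E\ge\frac{N^{-1/2-\delta}}{4(b+4)}.
$$
Together with Claim 1, this proves the theorem with $c=1/(4(b+4))$. ∎
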